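# A Runge Theorem for the Localized Dirichlet Boundary Control of Three-Dimensional Steady Navier–Stokes Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

Steady Navier–Stokes flow in a bounded three-dimensional Lipschitz domain $\Omega$ is controlled through the velocity on an arbitrarily small smooth part of the boundary. The smooth body force and the velocity on the rest of the boundary are fixed. We show that if $K\subset\Omega$ is compact and $\Omega\setminus K$ is connected, then every smooth steady solution defined near $K$ is a limit on $K$ of controlled flows. No restriction is placed on the viscosity or on the size of the data. For objectives that observe the flow continuously on $K$, this identifies the limit of the optimal values as the control penalty vanishes. The main step replaces a force acting in a connected region by a force acting in any small ball of that region. The construction gives no bound on the size of the controls.

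**Keywords:** Optimal flow control, Navier–Stokes equations, approximate controllability, Runge approximation.

## 1 Introduction

We ask which flows a time-independent boundary control can produce in the system

$$-\nu\Delta u+(u\cdot\nabla)u+\nabla p=f,\qquad \operatorname{div}u=0\quad\text{in }\Omega,\tag{1}$$

$$u=b+g\ \text{ on }\Gamma,\qquad g\in\mathbf G=\Big\{g\in C_c^\infty(\Gamma_c;\mathbb R^3):\int_{\Gamma_c}g\cdot n=0\Big\}.\tag{2}$$

Throughout, $\Omega\subset\mathbb R^3$ is a bounded connected Lipschitz domain with boundary $\Gamma$. The control boundary $\Gamma_c$ is a nonempty, relatively open, smooth part of $\Gamma$. We assume that $\nu>0$, that $f\in C^\infty(\overline\Omega)$, and that $b\in H^{1/2}(\Gamma)$ is smooth on $\Gamma_c$ and has zero total flux. The case $b=0$ describes no-slip walls outside $\Gamma_c$. Solutions are taken in $H^1\times L^2$ and are therefore smooth in $\Omega$. We call their velocities *attainable*.

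The associated optimal control problems minimize

$$J_\alpha(u,g)=\mathcal J(u)+\frac\alpha2\|g\|_{H^1(\Gamma_c)}^2,\tag{3}$$

where $\mathcal J$ measures, for example, the distance to a desired flow or the vorticity in an observation region $K$. Optimality systems and algorithms are developed in [5], [9], [11], [12]. Our starting point is the formulation of Heinkenschloss [12], in which state and control are independent unknowns and the flux condition is built into the control space. His convergence theory is local, and surjectivity of the linearized constraint is proved under a smallness condition.

These works do not say how small $\mathcal J$ can be made. One restriction is evident: an attainable flow solves (1) near $K$. We prove that, up to an arbitrarily small error, this is the only restriction when $K\subset\Omega$ is compact and $\Omega\setminus K$ is connected (Corollary 4.2). Theorem 4.1 also lets $K$ touch the walls, for targets that extend compatibly with the boundary data.

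For linear elliptic equations, such Runge properties follow from unique continuation by the duality argument of Lax [15] and Malgrange [17]. See [6] for unique continuation for the Stokes system, and [13] for a Runge theorem for unsteady Stokes flow. The property is fragile under nonlinear perturbation. Osses and Puel [19] obtain approximate controllability for globally Lipschitz nonlinearities and give a counterexample without this hypothesis. For $\Delta u=u^3$ it is excluded by universal interior bounds [18]. A Runge theorem for the $p$-Laplacian appears in [23]. Convex integration gives flexibility for steady Navier–Stokes solutions that are too rough for the $H^1$ theory [22].

For the evolution equations, global controllability with no-slip walls and localized controls was recently proved in [14], [16]. Those proofs use transport over short times and oscillation in time, neither of which is available in (1). We know of no published counterpart for steady flow with large data.

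We remove a distributed force from one solid torus at a time. This follows the bump method of complex analysis [7]. In the torus we add a large potential flow, an idea that goes back to Coron's return method [4]. Our potential flow is exponentially small outside the torus. Inside, it sweeps the vorticity into thin sheets. Symmetry reduces the vorticity system to two scalar elliptic equations and an ordinary differential equation, and this allows us to control vortex stretching. The size of each step is independent of the flow being modified, so finitely many steps suffice.

In §2 we prove the linear estimates. In §3 we use them to relocate distributed controls. Boundary control is treated in §4.

## 2 Solution of a Linear Vorticity Problem in a Fast Potential Flow

After rescaling the velocity we may take $\nu=1$. With $H=p+|u|^2/2$, the momentum equation reads $\mathcal N(u)+\nabla H=f$, where
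$$\mathcal N(u)=\operatorname{curl}\operatorname{curl}u+(\operatorname{curl}u)\times u .$$
We use standard elliptic and Stokes estimates and Bogovskii's right inverse of the divergence [2], [8], [10]. The norm of a matrix is its operator norm.

### 2.1 The Potential Flow

Let $(r,\vartheta,x_3)$ be cylindrical coordinates, $e=(0,0,1)$, and $X=e\times x$. Define toroidal coordinates $(s,\xi)$ by
$$r=\frac{\sinh(1+s)}{\cosh(1+s)-\cos\xi},\qquad x_3=\frac{\sin\xi}{\cosh(1+s)-\cos\xi}.$$
The gradients of $s$ and $\xi$ are orthogonal and have equal length. The set $T=\{0<s\le\infty\}$ is an open solid torus. In this section $-1/2\le s\le3$.

For a large integer $N$, let $\Psi$ solve
$$\Psi''=\big(N^2-\tfrac14\sinh^{-2}(1+s)\big)\Psi$$
with the Cauchy data of $e^{Ns}$ at $s=-1/2$. Variation of constants gives $\Psi^{(i)}=N^ie^{Ns}(1+O(1/N))$ for $i\le2$. The function $\phi=r^{-1/2}\Psi(s)\sin N\xi$ is harmonic. We set $U=\nabla\phi$ and note that $X\cdot U=0$.

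Define a stream function by $\psi_\xi=r\phi_s$ and $\psi_s=-r\phi_\xi$. It is single-valued because $\phi$ is odd in $\xi$. For a suitable constant of integration, integration by parts gives
$$\partial^\alpha\big(\phi+i\psi/r+ir^{-1/2}e^{N(s+i\xi)}\big)=O(N^{|\alpha|-1}e^{Ns}),\qquad|\alpha|\le2 .$$
Write $\phi+i\psi/r=\rho e^{i\theta}$ and $t=\log\rho$. Then

$$\rho\asymp e^{Ns},\quad \nabla t=N\nabla s+O(1),\quad\nabla\theta=N\nabla\xi+O(1),\quad \nabla^2t,\ \nabla^2\theta=O(N).\tag{4}$$

Finally, put $\gamma=N^2|\nabla s|^2\rho$ and $\sigma=(\rho-\phi)/2=\rho\sin^2(\theta/2)$.

**Lemma 2.1** *We have*

$$|U|\asymp N\rho,\qquad|\nabla U|\le\gamma(1+C/N),\tag{5}$$

$$U\cdot\nabla t=\gamma(\cos\theta+O(1/N)),\qquad U\cdot\nabla\theta=-\gamma\sin\theta\,(1+O(1/N)),\tag{6}$$

$$\begin{aligned}U\cdot\nabla\sigma&=-\gamma\sigma(1+O(1/N)),&|\nabla\sigma|^2&=\gamma\sigma(1+O(1/N)),\\ \Delta\sigma&=\tfrac12\gamma(1+O(1/N)),&\nabla t\cdot\nabla\sigma&=\gamma(\sigma/\rho+O(1/N)).\end{aligned}\tag{7}$$

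*Proof.* Differentiate $\phi=e^t\cos\theta$ and use (4). This gives (5), the first part of (6), and the second part of (6) where $|\cos\theta|\le1/2$. Elsewhere use $U\cdot\nabla\psi=0$, which says
$$\cos\theta\;U\cdot\nabla\theta=-\sin\theta\;U\cdot\nabla(t+\log r).$$
Now (7) follows from $\nabla\sigma=\sigma\nabla t+\frac12\rho\sin\theta\,\nabla\theta$ and $\Delta\sigma=\frac12\Delta\rho$. □

### 2.2 Solvability and Uniform Bounds

For small $d>0$ let $S=\{-d<s<3\}$ and $S_d=\{-d<s<0\}$. On $S_d$ put $\delta=\min(s+d,-s)$. Let $E$ be the space of locally Lipschitz fields on $S_d$ with
$$\|w\|_E=\operatorname{ess\,sup}_{S_d}\big(|w|+\delta^{1/4}|\nabla w|\big)<\infty .$$
A function or field on the double cover of $S$ is *antiperiodic* if it changes sign under $\vartheta\mapsto\vartheta+2\pi$.

Fix $M\ge1$. The data are as follows.

(a) The field $w$ is continuous on $\overline S$, locally Lipschitz in $S$, and zero for $s\ge2$. It satisfies $\|w\|_E\le M$ and

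$$|w|\le\sqrt{\log N},\qquad|\nabla w|\le N^{1/4}(1+\rho)^{2/3}\qquad\text{for }s\ge-d/2 .\tag{8}$$

(b) The field $k$ is antiperiodic and zero for $s\ge2$, with $\|k\|_{C^1}\le M$ and $k\cdot\nabla s=0$.

(c) The pair $Z_0=(H_0,G_0)$ is antiperiodic and zero on $s=0$, with $\|Z_0\|_{C^2(\overline S_d)}\le M$.

With $u=U+w$ we seek antiperiodic $\omega$ and $H$ such that

$$\operatorname{curl}\omega+\omega\times u+\nabla H=k,\qquad\operatorname{div}\omega=0\quad\text{in }S.\tag{9}$$

Writing $G=X\cdot\omega$ and $Z=(H,G)$, we impose

$$Z=Z_0\ \text{ on }s=-d,\qquad Z=0\ \text{ on }s=3 .\tag{10}$$

Constants may depend on $M$, but not on $d$ or $N$.

**Proposition 2.2** *If $d\le d_0(M)$ and $N\ge N_0(M,d)$, then (9), (10) has a unique solution with $Z\in W^{2,7/2}$ and $\omega\in W^{1,7/2}$. For fixed $d$ and $N$, the map $(w,k,Z_0)\mapsto(\omega,H)$ is continuous in the uniform norms. Moreover,*

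$$\begin{gathered}|\omega|\le C\beta\quad\text{for }s\le2,\qquad\text{where }\beta=\frac{\sqrt{1+\rho}}{1+\sigma},\\ |\nabla Z|\le C,\qquad|Z-Z_0|\le C\min(s+d,|s|+1/N)\quad\text{in }S_d .\end{gathered}\tag{11}$$

*Proof. Step 1: reduction to scalar equations.* Let $L=-\Delta+u\cdot\nabla$. The curl of (9) is

$$L\omega=(\omega\cdot\nabla)u-\omega\operatorname{div}w+\operatorname{curl}k.\tag{12}$$

Let $D=\partial_\vartheta-X\cdot w$, acting on cylindrical components. The divergence of (9), the scalar product of (12) with $X$, and the vector product of (9) with $X$ give

$$LH=u\cdot k-\operatorname{div}k-\omega\cdot\operatorname{curl}w,\tag{13}$$

$$LG=2\partial_3H+\omega\cdot\nabla(X\cdot w)-G\operatorname{div}w+X\cdot\operatorname{curl}k-2k_3,\tag{14}$$

$$D\omega=\nabla G-Gu+X\times(\nabla H-k).\tag{15}$$

For (14) we used the third component of (9) and the identities
$$LG=X\cdot L\omega+\omega\cdot(e\times u)-2e\cdot\operatorname{curl}\omega,$$
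$$X\cdot(\omega\cdot\nabla)u=\omega\cdot\nabla(X\cdot w)+\omega\cdot(e\times u).$$
The large matrix $\nabla U$ does not occur in (13)–(15).

The monodromy of $D$ is positive. Hence $D$ is invertible on antiperiodic functions, and on each circle about the axis

$$|y|\le e^{2\pi\max|X\cdot w|}\int_0^{2\pi}|Dy|\,d\vartheta .\tag{16}$$

Conversely, suppose that $H$, $G$, $\omega$ have the stated regularity and solve (13)–(15). The $X$-component of (15) is $D(X\cdot\omega-G)=0$, so $G=X\cdot\omega$. By (15), the residual in the first equation of (9) has the form $aX$. Equation (13) says that $\operatorname{div}(aX)-u\cdot aX=Da=0$, so $a=0$. The curl of the first equation of (9), compared with (14), now gives $D\operatorname{div}\omega=0$. Thus (9) holds.

*Step 2: existence.* Eliminate $\omega$ by (15). We use an exponential weight as in [1]. Let $\varphi=\phi/2-c_0e^{Ns}$, where $c_0>0$ is so small that $|\nabla(c_0e^{Ns})|\le|U|/4$. For $Z=e^\varphi\zeta\in H_0^1$ set
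$$\mathcal Q=\int|\nabla\zeta|^2+|U|^2|\zeta|^2 .$$
Integration by parts gives
$$\int e^{-2\varphi}Z\cdot(-\Delta+U\cdot\nabla)Z=\int|\nabla\zeta|^2+\big(\tfrac14|U|^2-|\nabla(c_0e^{Ns})|^2\big)|\zeta|^2\ge\tfrac3{16}\mathcal Q .$$

The weight does not depend on $\vartheta$. The constant in (16) is bounded on $S_d$ and is at most $N^{1/4}$ elsewhere. The remaining terms of the quadratic form of (13), (14) are therefore bounded by $C\mathcal Q^{1/2}\|\varpi\zeta\|_{L^2}$, where $\varpi=\delta^{-1/4}$ on $S_d$ and $\varpi=N^{1/2}\rho^{2/3}$ for $s>0$. On $S_d$ we have $|\zeta|^2\le d\int|\partial_s\zeta|^2ds$. Hence
$$\|\varpi\zeta\|_{L^2}\le C(d^{3/4}+N^{-1/2})\mathcal Q^{1/2},$$
and the Lax–Milgram theorem gives a unique solution.

Since $\nabla w\in L^{7/2}$ and $7/2>3$, alternating $W^{2,q}$ estimates with (15) gives the stated regularity. For fixed $d$ and $N$ these bounds are uniform in the data. Compactness and uniqueness then give continuity.

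On the support of the data, $e^{-\varphi}\le\exp(Ce^{2N})$. Thus $\|e^{-\varphi}(\omega,Z)\|_{L^2}\le\exp(Ce^{2N})$. Interior estimates for (12) and (13), on balls of radius $N^{-1}e^{-3N}$, yield

$$|\omega|+|Z|\le\varepsilon_Ne^{\phi/2}\quad\text{on }s=5/2,\qquad\varepsilon_N=\exp(-e^{9N/4}).\tag{17}$$

*Step 3: vortex stretching.* Let $P$ be a large constant, and let $A=\sup_{\{\rho\le P\}}|\omega|$. We work in $\{\rho\ge P,\ s\le5/2\}$. By (5), (8), (12) and Kato's inequality,
$$\mathcal M|\omega|\le C/\gamma,\qquad\text{where }\mathcal M=\gamma^{-1}L-1-C_0/N .$$

For a large constant $\Lambda$ define
$$\beta_1=\exp\big((\tfrac12+4\Lambda/N)t-4\rho^{-1/4}-a_0\sigma\big),\qquad a_0=1-\Lambda/N .$$
Put $a_1=\frac12+4\Lambda/N+\rho^{-1/4}$. Lemma 2.1 and $\cos\theta=1-2\sigma/\rho$ give
$$\frac{L\beta_1}{\gamma\beta_1}=a_1+\frac{a_0}2+a_0(1-a_0)\sigma-2(1-a_0)a_1\frac\sigma\rho+O\Big(\frac{1+\sigma}N+\frac1\rho\Big).$$
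The error includes the contribution of $w$, which is at most $C|w|N^{-1}(\rho^{-1}+\sqrt{\sigma/\rho})$. For large $\Lambda$ and $P$ it follows that $\mathcal M\beta_1\ge\frac12\rho^{-1/4}\beta_1\ge c\rho^{1/4}e^{-\sigma}$.

For $F_a=(1+\sigma)^{-a}$ with $1\le a\le2$, (7) gives
$$\frac{LF_a}{\gamma F_a}=a+O\Big(\frac1N+\frac1{1+\sigma}\Big).$$
Hence $\beta_2=\beta_1+F_{1+\Lambda/N}+F_{3/2}$ satisfies
$$\mathcal M\beta_2\ge N^{-1}F_{1+\Lambda/N}+\tfrac14F_{3/2}-CF_2+c\rho^{1/4}e^{-\sigma}\ge N^{-1}F_{1+\Lambda/N}\ge c/\gamma .$$
Here the negative term is absorbed by $F_{3/2}$ for large $\sigma$. For bounded $\sigma$ it is absorbed by the last term once $P$ is large. We also used $\rho^{1/N}\le C$, which further shows that $\beta_2\le C\beta$.

Since $Le^{\phi/2}=(|U|^2/4+w\cdot U/2)e^{\phi/2}$, we have $\mathcal Me^{\phi/2}>0$. The operator $\mathcal M$ has a positive strict supersolution and so obeys the comparison principle. By (17), $|\omega|\le C(1+A)\beta_2+\varepsilon_Ne^{\phi/2}$. For $s\le2$ the last term is at most $\beta$. Thus

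$$|\omega|\le C(1+A)\beta\qquad\text{for }s\le2 .\tag{18}$$

*Step 4: scalar barriers.* It remains to bound $A$. Put
$$\kappa(x)=\Lambda_1+\int_x^\infty\frac{1+e^a}{1+e^{2a}}\,da,\qquad\delta_N=\min\big(s+d,\kappa(Ns)/N\big).$$
We have $0<-\kappa'\le2$ and $\kappa''\le-e^x+Ce^{2x}$ everywhere, and $-\kappa'\ge1$ for $x\le0$. On $[0,d]$ the function $m_d(a)=2a-d^{-3/4}a^{7/4}$ satisfies $\frac14\le m_d'\le2$ and $-m_d''\ge d^{-3/4}a^{-1/4}$.

Let $m=m_d(\delta_N)$ and $Y_1=e^{\phi/2}m$. Then

$$e^{-\phi/2}LY_1=-\Delta m+\tfrac14|U|^2m+w\cdot(\nabla m+\tfrac12mU)\ge c\big(d^{-3/4}\delta_N^{-1/4}+Ne^{Ns}\big)\tag{19}$$

in the weak sense, for the following reasons.

- The corner of $\delta_N$ contributes a positive measure.
- Where $\delta_N=\kappa(Ns)/N$, the term $CNe^{2Ns}$ from $\kappa''$ is absorbed by $|U|^2m/4$ if $\Lambda_1$ is large. Where $\delta_N=s+d$, we have $Ne^{Ns}\le1$.
- For $s\le0$, the terms with $w$ or $\Delta s$ are bounded, while $d^{-3/4}\delta_N^{-1/4}\ge1/d$.
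- For $s\ge0$, these terms and $d^{-3/4}\delta_N^{-1/4}$ are $o(N)e^{Ns}$.

For $\rho\ge P$ put
$$Y_0=\rho^{1/3}(1+\cos\theta)+\rho^{-1/3},\qquad Y_2=Y_0+4-t/N .$$
By (6),
$$\gamma^{-1}U\cdot\nabla Y_2\ge\tfrac14\rho^{1/3}(1+\cos\theta)+\big(\tfrac13\rho^{-1/3}+\tfrac1N\big)\big(1-(1+\cos\theta)-C/N\big).$$
The other terms of $\gamma^{-1}LY_2$ are $O(\rho^{-2/3})$. Hence, for large $P$,

$$LY_2\ge c\gamma(Y_0+1/N)\ge c|u|Y_2 .\tag{20}$$

Let $Y=C_1Y_1+\chi(\rho)Y_2/N$, where the cutoff $\chi$ is $0$ below $P$ and $1$ above $2P$. In between, $L(\chi Y_2/N)=O(N)$, and (19) absorbs this if $C_1$ is large. Thus $LY\ge c|u|Y$ and $LY\ge LY_1$ everywhere. For $\rho\ge2P$ we also have $LY\ge cN\rho(Y_0+1/N)$.

*Step 5: conclusion.* Let $\widetilde Z=(\widetilde H,\widetilde G)=Z-\chi_*(Ns)Z_0$, where the cutoff $\chi_*$ is $1$ below $-1$ and $0$ above $0$. Since $L(x_3H)=x_3LH-2\partial_3H+u_3H$, equations (13) and (14) give
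$$|L\widetilde H|\le\Sigma,\qquad|L(\widetilde G+x_3\widetilde H)|\le|u||\widetilde H|+\Sigma .$$
Here $\Sigma=0$ for $s>2$. By (18), for $s\le2$ we may take
$$\Sigma=\begin{cases}C\big(1+Ne^{Ns}+(1+A)\delta_N^{-1/4}\big),&\rho\le2P,\\ C\big(\sqrt{\log N}+\rho+N\rho|\sin\theta|+(1+A)N^{1/4}\rho^{2/3}\beta\big),&\rho>2P.\end{cases}$$
In the second line, $U\cdot k$ was estimated using $k\cdot\nabla s=0$ and (4).

We have $|\sin\theta|\le Y_0$. Considering the two signs of $\cos\theta$ separately, we also find $\rho^{2/3}\beta\le C\rho Y_0$. Therefore $\Sigma\le C(1+d^{3/4}A)LY$. Apply Kato's inequality and the maximum principle on $\{-d<s<5/2\}$, first to $\widetilde H$ and then to $\widetilde G+x_3\widetilde H$. In view of (17), this gives
$$|\widetilde Z|\le C(1+d^{3/4}A)Y .$$

On $\{\rho\le2P\}$ we have $Y\le C\delta_N$, $\delta_N|u|\le C$ and $|w|\le M+1$. Interior estimates on balls of radius $c\delta_N$ give
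$$|\nabla Z|+|u||Z|\le C(1+d^{3/4}A)\qquad\text{for }\rho\le P.$$
By (15) and (16), $A\le C(1+d^{3/4}A)$. For small $d$ this bounds $A$, and (11) follows. □

We also need a version in which $U$ is absent.

**Lemma 2.3** *Let $\|w\|_E\le M$ and $d\le d_0(M)$. Let $(\eta,H)$ be a bounded antiperiodic solution of (9) in $S_d$, with $u=w$ and any antiperiodic $k$ such that $\|k\|_E<\infty$. Suppose that $(H,X\cdot\eta)$ is Lipschitz and vanishes on $\partial S_d$. Then*
$$\|\eta\|_\infty\le C\big(\|X\times k\|_\infty+d^{3/4}\|k\|_E\big).$$

*Proof.* Repeat Step 5 with $Y=m_d(\delta)$ and $\Sigma=C\delta^{-1/4}(\|k\|_E+\|\eta\|_\infty)$. The Lipschitz norm of $(H,X\cdot\eta)$ is then at most $Cd^{3/4}(\|k\|_E+\|\eta\|_\infty)$. Insert this in (15), use (16), and absorb $\|\eta\|_\infty$. □

### 2.3 Recovery of the Velocity

Let $x_0\in\partial T$ be the point $s=\xi=\vartheta=0$. Fix balls $B_1\Subset B_2\Subset B_3\Subset B_4$ centered at $x_0$, so small that:

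- $|s|<1/2$, $|\vartheta|<1$ and $\nabla s\cdot\nabla s(x_0)>0$ on $\overline B_4$;
- $B_3\setminus\overline T$ is simply connected;
- $\overline B_2\setminus T$ and $\overline B_2\cap\partial T$ have connected complements.

Fix also a coordinate box $Q\Subset B_1$ and a ball $B_0\Subset Q$, both centered at $x_0$. None of these sets depends on any flow.

Take $\chi_4\in C_c^\infty(B_4)$ equal to $1$ near $\overline B_3$. For bounded solenoidal $\omega$ on $B_4$, let $h_\omega=(-\Delta)^{-1}(\omega\cdot\nabla\chi_4)$ and
$$\mathcal B\omega=\operatorname{curl}(-\Delta)^{-1}(\chi_4\omega)-\int_0^1\nabla h_\omega(x_0+a(x-x_0))\times(x-x_0)\,a\,da .$$
On $B_3$ this field is solenoidal and has curl $\omega$. The operator $\mathcal B$ is bounded from $L^\infty(B_4)$ to $C^{1/2}(\overline B_3)$.

A bounded solenoidal field given on one side of a level surface of $s$ can be continued across it in the form $a(\xi,\vartheta)\nabla\xi\times\nabla\vartheta$, with matching normal trace. This *normal continuation* is solenoidal and increases the supremum by at most a constant factor.

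**Lemma 2.4** *Extend the solution $\omega$ of Proposition 2.2 solenoidally to $B_4$, with $|\omega|\le C$ for $s<-d$. Then on $B_3$,*

$$|\mathcal B\omega|\le C,\qquad|\nabla\mathcal B\omega|\le\begin{cases}C\log(2/\delta)&\text{in }S_d,\\ C(1+\rho)^{2/3}\log N&\text{for }s\ge-d/2.\end{cases}\tag{21}$$

*Proof.* By (4), the integral of $\beta$ over a $\xi$-interval of length $2\pi/N$ is $O(1/N)$. Hence
$$\int_{B(x,R)\cap B_4}|\omega|\le\begin{cases}CR^3&\text{if }R\ge1/N\text{ or }s(x)\le0,\\ CR^2\min\big(1/N,\,R\sqrt{1+\rho(x)}\big)&\text{if }R\le1/N.\end{cases}$$
Summation over dyadic annuli gives $|\mathcal B\omega|\le C+CN^{-1}\log(2+\rho)\le C$.

For the gradient we use the standard estimate

$$|\nabla\mathcal B\omega(x)|\le C\Big(\sup_{B(x,R)}|\omega|+R^{1/2}[\omega]_{C^{1/2}(B(x,R))}+\int_{B_4\setminus B(x,R)}\frac{|\omega(x')|}{|x-x'|^3}\,dx'\Big).\tag{22}$$

We have $-\Delta\omega=\operatorname{curl}(k-\omega\times u)$. If $B(x,2R)\subset S$ and $R|u|\le C$ there, the Hölder term is therefore at most $C\sup_{B(x,2R)}(|\omega|+R|k|)$. The choice $R=c\delta$ gives the first gradient bound. The choice $R=N^{-1}(1+\rho)^{-1}$ gives $C\log N+C\sqrt{1+\rho}\,\log(2+\rho)$, and hence the second. □

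## 3 Relocation of Distributed Controls

A velocity is *controlled in* an open set $W\subset\Omega$ if it solves (1) with $f$ replaced by $f+F$ for some $F\in C_c^\infty(W)$.

### 3.1 Solvability of the Linearized Equation

Let $\Omega'=\Omega$, or let $\Omega'=\Omega\setminus\overline T$ with $\overline T\subset\Omega$. Let $V$ consist of the solenoidal fields in $H^1(\Omega')$ that vanish on $\Gamma$ and, in the second case, are tangent to $\partial T$. For solenoidal $u$ define $\mathbf C(u)\in V'$ by
$$\langle\mathbf C(u),\varphi\rangle=\int_{\Omega'}\operatorname{curl}u\cdot\operatorname{curl}\varphi+(u\cdot\nabla)u\cdot\varphi .$$
The following use of unique continuation is classical; compare [6].

**Lemma 3.1** *Let $v\in H^1(\Omega')\cap C^\infty(\Omega')$ be solenoidal, and let $W'\subset\Omega'$ be open and nonempty. There are a finite-dimensional space $\mathcal C\subset C_c^\infty(W')$ and constants $\epsilon_0,C>0$ with the following property. If $\tilde v\in H^1(\Omega')$ is solenoidal, $\|\tilde v-v\|_{L^4}\le\epsilon_0$ and $\|\mathbf r\|_{V'}\le\epsilon_0$, then*
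$$\mathbf C(\tilde v+a)-\mathbf C(\tilde v)=\mathbf r+c$$
*has a solution $(a,c)\in V\times\mathcal C$ that depends continuously on $\mathbf r$ and has norm at most $C\|\mathbf r\|_{V'}$.*

*Proof.* On $V$, the curl form differs from the Dirichlet form by a compact curvature term on $\partial T$. The linearized convection terms are compact as well. Thus $\mathbf C'(v):V\to V'$ is Fredholm.

An element $\lambda$ of its cokernel is a smooth solution of
$$-\Delta\lambda-(v\cdot\nabla)\lambda+(\nabla v)^\top\lambda+\nabla\pi=0,\qquad\operatorname{div}\lambda=0 .$$
Taking the divergence shows that, locally, $|\Delta(\lambda,\pi)|\le C(|\lambda|+|\nabla(\lambda,\pi)|)$. If $\lambda=0$ on $W'$, normalize $\pi$ to vanish on a ball in $W'$. Aronszajn's theorem [3] states that a solution of such a system of inequalities in a connected domain is zero if it vanishes on an open subset. Hence $\lambda=0$.

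It follows that $(a,c)\mapsto\mathbf C'(v)a-c$ is onto for a suitable $\mathcal C$. The other terms in the equation have norm at most $C\|a\|_V(\|\tilde v-v\|_{L^4}+\|a\|_V)$, with the corresponding Lipschitz bound. Here $(a\cdot\nabla)(\tilde v-v)$ is integrated by parts, using $a\cdot n=0$. A bounded right inverse and the contraction principle finish the proof. □

### 3.2 Preparation of the Flow on the Torus

In §§3.2 and 3.3 we assume that $W\subset\Omega$ is open and that
$$\overline T\cup\overline B_4\subset\Omega,\qquad\overline T\setminus B_0\subset W .$$
We fix a flow $v$ controlled in $W\cup T$, a compact neighborhood $T^+\subset\Omega$ of $\overline T$, and $\epsilon>0$.

Condition (c) of §2.2 requires the azimuthal vorticity to vanish on $\partial T$. We arrange this through the mean stress of a thin oscillating layer. This is a stationary form of the streaming effect [20], which is also used in [14], [16].

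**Lemma 3.2** *There is $\epsilon_1>0$ with the following property. For each field $j$ supported in $\overline B_1$ with $\|j\|_{H^4(\mathbb R^3)}\le\epsilon_1$, there are $F_j\in C_c^\infty(W)$, a solenoidal $v_j\in v+H_0^1(\Omega)$, and $H_j\in L^2(\Omega)$ such that*

$$\begin{gathered}\mathcal N(v_j)+\nabla H_j=f+F_j+j\quad\text{in }\Omega\setminus\overline T,\\ X\cdot\operatorname{curl}v_j=0\ \text{ on }\partial T,\qquad\|v_j-v\|_{H^1(\Omega\setminus T^+)}<\epsilon .\end{gathered}\tag{23}$$

*Near $\overline T\cup\overline B_4$, the triples $(v_j,H_j,F_j)$ are bounded in $H^6\times H^5\times H^4$. They depend continuously on $j\in H^{-2}$ with values in $C^4\times C^3\times C^2$. If $j\in H^m$, then $(v_j,H_j)\in H^{m+2}_{\rm loc}(\Omega)\times H^{m+1}_{\rm loc}(\Omega)$.*

*Proof.* Near $\partial T$ use the frame $e_1=\nabla s/|\nabla s|$, $e_3=X/|X|$, $e_2=e_3\times e_1$. Let $\Theta=\xi+\vartheta$ and write $\nabla\Theta=\varkappa\ell$, where $\varkappa>0$ and $\ell=\ell_2e_2+\ell_3e_3$ is a unit vector. Both $\ell_2$ and $\ell_3$ are nowhere zero. Put $c=4\,e_3\cdot\operatorname{curl}v/(\ell_2\ell_3)$.

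First freeze these coefficients. In Cartesian variables $x'$ along the frame, set $\mathsf e=\exp(x_1'+i\ell\cdot x')$ and
$$\mathbf m(x_1')\,\mathsf e=\nabla\big((1-\tfrac i2c\ell_3x_1')\mathsf e\big)+c\,\mathsf e\,e_3 .$$
This is a solenoidal solution of the Stokes system with pressure $-ic\ell_3\mathsf e$. Its curl is orthogonal to $e_3$, and it equals $\operatorname{curl}(\mathbf m\mathsf e\times e_3)/(i\ell_3)$. At $x_1'=0$, the product of the first two components of its real part has mean
$$\tfrac12\operatorname{Re}\big((1-\tfrac i2c\ell_3)(-i\ell_2)\big)=-\tfrac14c\ell_2\ell_3=-e_3\cdot\operatorname{curl}v .$$

Now let $\varsigma=s\varkappa/|\nabla s|$, and let $\chi(s)$ be a cutoff equal to $1$ near $0$ and supported in $T^+$. For a large integer $\mu$ define on $\Omega'=\Omega\setminus\overline T$
$$y=\operatorname{Re}\operatorname{curl}\Big(\frac{\chi(s)}{i\mu\varkappa\ell_3}\,e^{\mu(\varsigma+i\Theta)}\,\mathbf m(\mu\varsigma)\times e_3\Big).$$
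This field is bounded and decays exponentially in $\mu|s|$, so $y\to0$ in $L^4$.

The terms of order $\mu^2$ in its Stokes residual cancel by the frozen computation. Modulo a gradient, the residual is thus $\operatorname{Re}(\mu R_\mu e^{i\mu\vartheta})$, where $R_\mu$ and $\partial_\vartheta R_\mu$ are $O(\mu^{-1/2})$ in $L^2$. Integration by parts in $\vartheta$ shows that it tends to zero in $V'$.

Split the control force of $v$ into $F_W\in C_c^\infty(W)$ and a part supported in $T$. Integrate the curl form and the convection terms containing $y$ by parts. With $n=e_1$ we obtain
$$\langle\mathbf C(v+y)-f-F_W,\varphi\rangle=\int_{\partial T}\big(\operatorname{curl}(v+y)\times n+(y\cdot n)(y+v)+(v\cdot n)y\big)\cdot\varphi+o(1)\|\varphi\|_V .$$
The $e_2$-component of the bracket is $e_3\cdot\operatorname{curl}v+(y\cdot e_1)(y\cdot e_2)$, plus bounded terms oscillating like $e^{\pm i\mu\Theta}$. By the choice of $c$ it tends weakly to zero in $L^2(\partial T)$. Since the trace is compact, it tends to zero in $V'$. Hence there are smooth functions $a_\mu$ such that
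$$\langle\mathbf C(v+y)-f-F_W,\varphi\rangle=\int_{\partial T}a_\mu e_3\cdot\varphi+\langle\mathbf r_\mu,\varphi\rangle,\qquad\|\mathbf r_\mu\|_{V'}\to0 .$$

Fix a large $\mu$ and a small $\epsilon_1$. Apply Lemma 3.1 with $W'=W\setminus\overline T$, $\tilde v=v+y$ and $\mathbf r=j-\mathbf r_\mu$. The resulting field $v_j=v+y+a$ solves the momentum equation in (23), with $F_j\in F_W+\mathcal C$. On $\partial T$ it has smooth normal trace and satisfies the natural condition $\operatorname{curl}v_j\times n=a_\mu e_3$. This implies $X\cdot\operatorname{curl}v_j=0$.

These are Navier boundary conditions, so elliptic regularity holds up to $\partial T$ [2], [21]. Normalize the pressure to have mean zero, and extend $v_j$ and $H_j$ into $T$ by a linear extension operator that is bounded in every $H^m$. The flux of $v_j$ through $\partial T$ is zero, so Bogovskii's operator in $T$ restores zero divergence without loss of regularity. Continuity in $j$ follows by interpolation. □

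### 3.3 Removal of the Control from the Torus

**Proposition 3.3** *Under the assumptions of §3.2 there is a flow $u\in v+H_0^1(\Omega)$, controlled in $W$, with $\|u-v\|_{H^1(\Omega\setminus T^+)}<\epsilon$.*

*Proof.* Fix the family of Lemma 3.2. We will choose $d$, then $\tau\le d^{1/2}$, and then $N$. From the outset, take $d$ so small that $\{s\ge-d\}\subset T^+$, that $\{s\ge-d\}\setminus B_0\subset W$, and that $Q$ extends beyond $s=-d$.

*Step 1: data for the linear problem.* Choose smooth cutoffs as follows.

- $\chi\in C_c^\infty(B_2)$ equals $1$ on $B_1$.
- $\chi_1\in C_c^\infty(B_1)$ equals $1$ on $Q$.
- $\chi_0(s,\vartheta)$ is supported in $\{s<1,|\vartheta|<2\}$, equals $1$ on $B_4$, and is independent of $s$ for $s\le1/2$.

Set $\omega_0=\operatorname{curl}(\chi_0v_j)$ and $G_0=X\cdot\omega_0$. Near $\partial T$ the vector $\nabla\chi_0$ is parallel to $X$, so $G_0=0$ on $\partial T$. Let
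$$k^{(1)}=\chi_1(f+F_j+j-\nabla H_j)+(1-\chi_1)(\operatorname{curl}\omega_0+\omega_0\times\chi v_j).$$
Write $\partial_s$ for the coordinate vector field, and fix $\chi_2\in C_c^\infty(1,2)$ with integral $1$. Define
$$k^{(2)}=k^{(1)}-\Big(\int_0^1k^{(1)}\cdot\partial_s\,ds\Big)\chi_2(s)\nabla s,$$
$$H_0=-\int_0^sk^{(2)}\cdot\partial_s\,ds,\qquad k=k^{(2)}+\nabla H_0 .$$
Continue $\omega_0$, $k$ and $Z_0=(H_0,G_0)$ antiperiodically. Then (b) and (c) of §2.2 hold with a bound independent of $j$ and $d$. By (23),

$$\operatorname{curl}\omega_0+\omega_0\times\chi v_j+\nabla H_0=k\qquad\text{in }S_d .\tag{24}$$

Introduce the equivalent norm
$$[z]=\sup_{S_d}|X\cdot z|+d^{1/2}\|z\|_E$$
on $E$. Let $\mathcal Z_N$ consist of the continuous fields $z$ on $\overline S$ that are locally Lipschitz in $S$, vanish outside $B_2$, satisfy (8) with halved bounds, and have $[z]\le\tau$.

Fix $\zeta_2\in C_c^\infty(Q)$ equal to $1$ on $B_0$. Let $\mathcal F$ consist of the fields $j$ with $\|j\|_{H^4}\le\epsilon_1$ that are supported in $\operatorname{supp}\zeta_2\cap\{-2d/3\le s\le-d/3\}$. The set $\mathcal Z_N\times\mathcal F$ is convex and compact in $C(\overline S)\times H^{-2}(\mathbb R^3)$.

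For $(z,j)$ in this set, $w=\chi v_j+z$ satisfies (a), with $M$ independent of $d$, $\tau$ and $N$. Let $(\omega,H)$ be the solution from Proposition 2.2. Extend $\omega$ to $B_4\cap\{s<-d\}$ as $\omega_0$ plus the normal continuation of $\omega-\omega_0$. Put
$$y_N(z,j)=\chi(\mathcal B\omega-v_j).$$
By (21) and interior Hölder estimates, the restrictions of all these fields to $S_d$ lie in one compact subset of $E$. Let $\mathcal L$ be the compact set of their limit points along sequences with $N\to\infty$.

*Step 2: harmonic correction.* We claim that for small $d$, independent of $\tau$, every $y\in\mathcal L$ admits a harmonic polynomial $q$ with

$$[\,y+\chi\nabla q\,]<\tau .\tag{25}$$

Pass to a subsequence along which $j$ converges in $\mathcal F$, $z$ converges uniformly on $S_d$, and $(\omega,H)$ converges locally uniformly in $S_d$. We keep the same letters for the limits. Then $[z]\le\tau$. Since $U\to0$ locally in $S_d$, equations (9) and (24) show that $\eta=\omega-\omega_0$ satisfies
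$$\operatorname{curl}\eta+\eta\times w+\nabla(H-H_0)=-\omega_0\times z,\qquad\operatorname{div}\eta=0 .$$
By (11), Lemma 2.3 applies. We have $X\times(\omega_0\times z)=(X\cdot z)\omega_0-G_0z$ and $|G_0|\le Cd$. Therefore $\|\eta\|_\infty\le C\tau$.

Continue $\eta$ normally across both sides of $S_d$. By (22) and the interior estimate following it,
$$\|\mathcal B\eta\|_{C^{1/2}(\overline B_3)}\le C\tau,\qquad|\nabla\mathcal B\eta|\le C\tau\log(2/\delta)\quad\text{in }B_3\cap S_d .$$

Next, the functions $X\cdot\nabla q$, with $q$ a harmonic polynomial, are dense in $C(\overline B_2\cap\partial T)$. Indeed, suppose that a measure $\mathfrak m$ annihilates them. The Newton potential of $\operatorname{div}(X\mathfrak m)$ vanishes near infinity, and hence off $\overline B_2\cap\partial T$. It is locally integrable, so it is zero. Thus $\mathfrak m$ is invariant under rotation about the axis. Being supported in a proper sector, it vanishes.

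Let $\epsilon_2>0$. By this density and the Arzelà–Ascoli theorem, there is a harmonic polynomial $q_1$ with
$$|X\cdot(\mathcal B\eta+\nabla q_1)|\le\epsilon_2\tau\ \text{ on }\overline B_2\cap\partial T,\qquad\|q_1\|_{C^2(B_4)}\le C(\epsilon_2)\tau .$$
The Hölder bound carries the first inequality into the shell, and we get
$$[\chi(\mathcal B\eta+\nabla q_1)]\le\big(\epsilon_2+C(\epsilon_2)d^{1/2}\big)\tau .$$
Take $\epsilon_2=1/4$ and fix $d$ so that the right side is at most $\tau/2$.

Along a further subsequence, $\mathcal B\omega-v_j$ has a weak limit on $B_3\setminus\overline T$. This limit is solenoidal with curl $\eta$, so it equals $\mathcal B\eta+\nabla q_2$ for a harmonic function $q_2$. By (21), $|\nabla^2q_2|\le C\log(2/|s|)$ near $s=0$. Hence $\chi\nabla q_2(\cdot-a\nabla s(x_0))$ tends to $\chi\nabla q_2$ in $E$ as $a\downarrow0$.

Each such translate of $q_2$ is harmonic near $\overline B_2\setminus T$, a compact set with connected complement. By the classical Runge theorem [17], it is a $C^2$ limit there of harmonic polynomials. Subtracting one of these from $q_1$ proves (25).

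Condition (25) is open in $y$ and convex in $q$. A finite partition of unity therefore gives a continuous choice $q(y)$ on a neighborhood of $\mathcal L$ in $E$. Its values lie in a bounded subset of a finite-dimensional space that does not depend on $N$. For large $N$, all $y_N(z,j)$ lie in this neighborhood. By (21) and (25), the field
$$z'=y_N(z,j)+\chi\nabla q(y_N(z,j))$$
then belongs to $\mathcal Z_N$. It depends continuously on $(z,j)$, because uniform convergence within a compact subset of $E$ implies convergence in $E$.

*Step 3: the fixed point.* The force $j$ will cancel the error made in cutting off the local solution. Let $Q_d=Q\cap\{s>-d\}$, and let $x_*$ be the point with coordinates $(s,\xi,\vartheta)=(-d/2,0,0)$. Let $\mathcal A$ be the radial homotopy operator of the Poincaré lemma, in these coordinates and with center $x_*$. Thus $\operatorname{curl}\mathcal Ay=y$ for solenoidal $y$ on $Q_d$. The operator $\mathcal A$ is bounded in $C^0$ and in each $H^m$ on every coordinate subbox containing $x_*$.

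Let $\zeta_1(s)$ rise smoothly from $0$ to $1$, with derivative supported in $(-2d/3,-d/3)$. On $Q_d$ put
$$y=U+z,\qquad\pi=H-H_0-(H-H_0)(x_*),\qquad\hat y=\zeta_1y+\nabla\zeta_1\times\mathcal Ay,$$

$$\mathcal R=\mathcal N(v_j+\hat y)-\mathcal N(v_j)-\zeta_1\big(\mathcal N(v_j+y)-\mathcal N(v_j)\big)+\pi\nabla\zeta_1 .\tag{26}$$

The distribution $\mathcal R$ is supported in $\operatorname{supp}\nabla\zeta_1$. The fields $z$ are uniformly Lipschitz there, so $\zeta_2\mathcal R\in H^{-2}$ depends continuously on $(z,j)$. Let $j'$ be the point of $\mathcal F$ nearest to $-\zeta_2\mathcal R$ in $H^{-2}$. By Schauder's theorem, the map $(z,j)\mapsto(z',j')$ has a fixed point.

At the fixed point, $U+w=v_j+y=U+\mathcal B\omega+\nabla q$ on $Q_d$. This field is solenoidal and its curl is $\omega$. Hence (9) becomes

$$\mathcal N(v_j+y)+\nabla(H_j+\pi)=f+F_j+j\qquad\text{in }Q_d .\tag{27}$$

On $Q\cap S_d$ subtract (23) from (27). The result is a homogeneous perturbed Navier–Stokes system for $(y,\pi)$, with $v_j$ bounded in $H^6$. For $s<-d/4$ we have $|y|\le d^{-1/2}\tau+CNe^{-Nd/4}$. Interior Stokes estimates and (26) give
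$$\|\zeta_2\mathcal R\|_{H^4}\le C(d)\big(\tau+Ne^{-Nd/4}\big).$$
Choose $\tau$, and then $N$, so that this is at most $\epsilon_1$. Then $-\zeta_2\mathcal R$ already belongs to $\mathcal F$, and $j=-\zeta_2\mathcal R$.

If $j\in H^m$, then locally in $Q\cap S_d$ we have $v_j,\pi\in H^{m+2}$ and $y\in H^{m+3}$. By (26), $j\in H^{m+1}$. Hence $j$ and $v_j$ are smooth. By (27), so are $y$ and $\pi$ in $Q_d$.

*Step 4: gluing.* Define on $\Omega$
$$u=v_j+\operatorname{curl}(\zeta_1\zeta_2\mathcal Ay),\qquad H_u=H_j+\zeta_1\zeta_2\pi .$$
On $B_0$, equations (23), (26) and (27) give
$$\mathcal N(u)+\nabla H_u=f+F_j+j+\mathcal R=f+F_j .$$
Outside $\{s\ge-d\}$ we have $u=v_j$ and $j=0$, so the force is again $f+F_j$. The remaining set $\{s\ge-d\}\setminus B_0$ is a compact subset of $W$. Thus $u$ is controlled in $W$, and the error estimate follows from (23). □

### 3.4 The Relocation Theorem

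**Theorem 3.4** *Let $W\subset\mathcal O\subset\Omega$ be nonempty open sets with $\mathcal O$ connected, and let $v$ be controlled in $\mathcal O$. There are a compact set $K_0\subset\mathcal O$ and flows $u_i\in v+H_0^1(\Omega)$, controlled in $W$, such that $u_i\to v$ in $H^1(\Omega\setminus K_0)$.*

*Proof.* By the invariance of the equations under rigid motions and scaling, Proposition 3.3 applies to every similar copy of $(T,B_0,B_4)$. Call $W\cup T_1\cup\dots\cup T_n$ *accessible* if each $T_i$ belongs to such a copy and
$$\overline T_i\cup\overline B_{4,i}\subset\mathcal O,\qquad\overline T_i\setminus B_{0,i}\subset W\cup T_1\cup\dots\cup T_{i-1}.$$
Let $\mathcal O^*$ be the union of all accessible sets. The union of two accessible sets is accessible, so each compact subset of $\mathcal O^*$ lies in one of them. We show that $\mathcal O^*=\mathcal O$.

The point $x_0$ is the only maximizer of $x_1$ on $\overline T$. Hence some open ball $D_0$ contains $\overline T\setminus B_0$ while $x_0\notin\overline D_0$. The torus $T$ meets $\partial D_0$, so finitely many rotations of $T$ about the center of $D_0$ cover $\partial D_0$. Together with $D_0$ they cover a concentric ball $(1+c)D_0$ with $c>0$. The corresponding copies of $\overline T\cup\overline B_4$ lie in a concentric ball $\Lambda_0D_0$.

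By scaling, every ball $D_1$ with $\overline D_1\subset\mathcal O^*$ and $\Lambda_0D_1\subset\mathcal O$ satisfies $(1+c)D_1\subset\mathcal O^*$. Suppose that $\mathcal O^*$ had a boundary point in $\mathcal O$. Center $D_1$ at a point of $\mathcal O^*$ very close to it, with radius just below the distance to $\partial\mathcal O^*$. This gives a contradiction. Since $\mathcal O$ is connected, $\mathcal O^*=\mathcal O$.

The control force of $v$ is therefore supported in an accessible set. Apply Proposition 3.3 to $T_n,\dots,T_1$ in turn, with fixed neighborhoods $T_i^+\subset\mathcal O$ and error $\epsilon/n$ at each step. Take $K_0=\bigcup T_i^+$ and let $\epsilon\to0$. □

## 4 Application to Dirichlet Boundary Control

We return to (1), (2) under the assumptions of §1, with arbitrary $\nu>0$.

**Theorem 4.1** *Let $K\subset\overline\Omega$ be compact, with $\Omega\setminus K$ connected and $\Gamma_c\not\subset K$. Let $v\in H^1(\Omega)\cap C^\infty(\Omega\cup\Gamma_c)$ be solenoidal with trace $b$. Suppose that $v$ satisfies (1) in $\Omega\cap O$, for some $p\in L^2(\Omega)$ and some open neighborhood $O$ of $K$. Then there are an open neighborhood $O'$ of $K$, controls $g_i\in\mathbf G$, and corresponding solutions $u_i$ of (1), (2) such that*
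$$u_i\to v\quad\text{in }H^1(\Omega\cap O').$$

*Proof.* Pick $a\in\Gamma_c\setminus K$ and shrink $O$ so that $a\notin\overline O$. Near $a$ write $v=\operatorname{curl}A$, with $A$ smooth up to $\Gamma_c$. Subtract $\operatorname{curl}(\chi A)$ from $v$, where $\chi$ is a cutoff with small support that equals $1$ near $a$. The new $v$ vanishes near $a$, is unchanged in $O$, and has trace in $b+\mathbf G$.

Push the boundary outward by a small smooth bump, within the region where $v$ vanishes. This gives a Lipschitz domain $\widetilde\Omega\supset\Omega$ and a ball $W\Subset\widetilde\Omega\setminus\overline\Omega$. Extend $v$ and $p$ by zero, and extend $f$ smoothly.

Cover the compact set $\overline{\widetilde\Omega}\setminus O$ by finitely many neighborhoods that have positive distance from $K$ and connected intersection with $\widetilde\Omega$. Join them by thin tubes in the connected set $\widetilde\Omega\setminus K$. We obtain a connected open set $\mathcal O\subset\widetilde\Omega$ that contains $W$, contains all points of $\widetilde\Omega$ near $\overline{\widetilde\Omega}\setminus O$, and misses a neighborhood $O'$ of $K$.

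The residual $F\in H^{-1}(\widetilde\Omega)$ of $(v,p)$ in (1) vanishes in $O$. By density and a cutoff, it is the $H^{-1}$ limit of forces $F_i\in C_c^\infty(\mathcal O)$. Lemma 3.1, with $\mathbf r=F_i-F$, gives flows controlled in $\mathcal O$ that have the trace of $v$ and converge to $v$ in $H^1(\widetilde\Omega)$. By Theorem 3.4 we can replace them by flows $u_i$ controlled in $W$, with an additional error at most $1/i$ in $H^1(\Omega\cap O')$.

The restriction of $u_i$ to $\Omega$ solves (1). Near the closed bump, $u_i$ is smooth up to $\partial\widetilde\Omega$, and $u_i=v$ on $\partial\widetilde\Omega$. Hence $g_i=u_i|_\Gamma-b$ belongs to $C_c^\infty(\Gamma_c)$. It has zero flux because $u_i$ is solenoidal. □

**Corollary 4.2** *Let $K\subset\Omega$ be compact with $\Omega\setminus K$ connected. Every smooth solution $u_d$ of (1) in a neighborhood of $K$ is a limit of attainable flows, uniformly on $K$ together with all derivatives.*

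*Proof.* Let $v_S$ be the unforced Stokes flow with trace $b$. Let $\chi\in C_c^\infty(\Omega)$ equal $1$ near $K$ and be supported where $u_d$ is defined. The divergence of $\chi(u_d-v_S)$ has mean zero and compact support in the connected set $\Omega\setminus K$. It therefore equals $\operatorname{div}y$ for some $y\in C_c^\infty(\Omega\setminus K)$. Apply Theorem 4.1 to $v=v_S+\chi(u_d-v_S)-y$, with the pressure of $u_d$ multiplied by $\chi$. Interior regularity improves the convergence. □

The hypothesis on $\Omega\setminus K$ cannot simply be dropped. If $f=0$ and $K$ bounds a ball in $\Omega$ centered at the origin, then $u_d=x/|x|^3$ solves (1) near $K$. Its flux through $K$ is $4\pi$, whereas attainable flows have flux zero.

**Corollary 4.3** *Let $K$ be as in Corollary 4.2. Suppose that $\mathcal J\ge0$ depends only on $(u,\nabla u)|_K$ and is continuous in the uniform norm. Then*
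$$\lim_{\alpha\downarrow0}\ \inf\{J_\alpha(u,g):(1),(2)\text{ hold}\}=\inf\{\mathcal J(u_d):u_d\text{ is a smooth solution of (1) near }K\}.$$
*In particular, the limit is independent of $\Gamma_c$ and $b$.*

*Proof.* Attainable flows are local solutions, which gives one inequality. For the other, fix $u_d$ and $\epsilon>0$. Corollary 4.2 gives a feasible pair $(u,g)$ with $\mathcal J(u)<\mathcal J(u_d)+\epsilon$. Let $\alpha\to0$ with this pair fixed. □

For $f=0$ the limit is zero for the vorticity objective, and also for tracking any potential, Couette or Poiseuille flow on $K$, at any speed.

**Corollary 4.4** *If $f=0$, every measurable field $\Omega\to\mathbb R^3$ is the limit almost everywhere of a sequence of attainable flows.*

*Proof.* Outside a set of arbitrarily small measure, the field is uniformly close to one that is constant on each of finitely many disjoint closed cubes in $\Omega$. Let $K$ be the union of these cubes. Then $\Omega\setminus K$ is connected, and locally constant fields solve (1). Corollary 4.2 gives convergence in measure, and a subsequence converges almost everywhere. □

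## 5 Conclusions

In three dimensions and at every viscosity, a compatible Dirichlet control on any smooth boundary patch can approximate every smooth local steady flow on a compact interior set that does not disconnect the domain. For such observation regions, the position of the actuator has no effect on the best performance in the limit of vanishing control penalty.

The result concerns feasible pairs of states and controls, as in the constrained formulation of [12]. We have not shown that the constructed state is the only one for its control, or that it is dynamically stable. The controls may be extremely large, and the proof gives no rate in Corollary 4.3.
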